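# A PARTITIONING SCHEME FOR THE PLANAR MAXIMUM TOUR PROBLEM, WITH CONDITIONALLY OPTIMAL EXPONENT 1/5

Claude

*Autonomous unpublished manuscript*

Given $n$ arbitrary points in the plane, we describe a deterministic partitioning scheme which constructs a tour of at least $1-\varepsilon$ times the maximum length in $O(n)+2^{O(\varepsilon^{-1/5}\log^3(1/\varepsilon))}$ operations. It applies to any fixed norm whose values and supporting lines can be computed. For the Euclidean norm we show that the exponent $1/5$ cannot be lowered, unless 3-SAT with $m$ clauses can be decided in time $2^{O(m^{1-\delta})}$ for some $\delta>0$.

approximation schemes \* partitioning \* maximum tour

## 1. Introduction

Let $X=\{x_1,\dots,x_n\}$, $n\ge3$, be a set of points in $\mathbb R^2$, and let $\|\cdot\|$ be a fixed norm. The maximum tour problem asks for a cyclic order $T$ of the points whose length

$$L(T)=\sum_{i=1}^{n}\|x_{T(i)}-x_{T(i+1)}\|,\qquad T(n+1)=T(1),\tag{1.1}$$

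is as large as possible. We write $L_0$ for the maximum, and call $T$ *$\varepsilon$-optimal* if $L(T)\ge(1-\varepsilon)L_0$.

Dyer, Frieze and McDiarmid [9] gave a linear-time partitioning heuristic which is asymptotically optimal for random points in a square. They closed by remarking that maximization looks easier than minimization, for reasons which were not fully understood. For the Euclidean *minimum* tour the price of accuracy is now known. There are randomized schemes in the plane whose dependence on $\varepsilon$ is $2^{O(1/\varepsilon)}$ [11,15], and there is a matching conditional lower bound [11].

For the maximum tour, approximation schemes are due to Serdyukov [18], Barvinok [5] and Shenmaier [19]. Serdyukov's algorithm takes time $O(n^3)$ and has relative error $O(n^{-2/3})$ in the Euclidean plane. Barvinok et al. [6] solve the problem exactly in time $n^{O(f)}$ when the unit ball has $f$ sides. Using the first method for large $n$, and the second with $f=O(\varepsilon^{-1/2})$ otherwise, gives time $O(n^3)+2^{O(\varepsilon^{-1/2}\log(1/\varepsilon))}$. This is the best dependence on $\varepsilon$ that we can extract from the literature. The hardness result of [6] requires three dimensions.

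Here we show that an $\varepsilon$-optimal tour of any planar set can be found in

$$O(n)+2^{O(\varepsilon^{-1/5}\log^3(1/\varepsilon))}\tag{1.2}$$

operations, in the unit-cost model described in Section 2. We also show that a scheme for the Euclidean plane with running time $n^{O(\varepsilon^{-\alpha})}$ would decide 3-SAT with $m$ clauses in time

$$2^{m^{5\alpha}(\log m)^{O(1)}}.\tag{1.3}$$

Thus $1/5$ is the right exponent, provided that 3-SAT has no $2^{O(m^{1-\delta})}$ algorithm with $\delta>0$. This proviso is a weak form of the Exponential Time Hypothesis [10]. Faster satisfiability algorithms have recently been announced (see [4], which also uses a weak form), so we state the lower bound as an unconditional reduction.

The algorithm rests on the fact that, although the edges of a maximum tour may cross heavily, their *extensions* cross very little. Several of our tools are not new. Tunnels are from [6]. The recursion is in the spirit of Arora's portals [3] and of the guessed separators of [1]. The lower bound uses vertex potentials as in Lemma 3.1 of [9], and nearly antipodal points as in [6]. Planarizing a short probabilistically checkable proof to bound the speed of approximation schemes is an idea of Marx [14].

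## 2. The partitioning scheme

For $v\ne0$, let $h(v)$ be a vector with $h(v)\cdot v=\|v\|$ and $h(v)\cdot w\le\|w\|$ for all $w$. For the Euclidean norm, which we denote by $|\cdot|$, this is $v/|v|$. We charge unit cost for arithmetic and for evaluating $\|v\|$ and $h(v)$. As in [9], the floor function is used to sort points into squares. Constants may depend on the norm. It suffices to obtain relative error $O(\varepsilon)$ for all small enough $\varepsilon$.

Put the origin at the centroid of $X$, and let $R$ be the mean of the $\|x_i\|$. Let

$$b=\lceil(\varepsilon^{-1}\log(1/\varepsilon))^{1/5}\rceil,$$

and let $C$ be a large constant. We need two notions.

*Linkages.* A *tunnel* $t$ is an object carrying a vector $h_t$ of the form $h(x_i-x_j)$. A *linkage* on $S\subseteq X$ gives each point of $S$ two attachments, each consisting of a tunnel and a sign. An attachment of $x$ to $(t,\pm)$ has value $\pm h_t\cdot x$, and the value of the linkage is the sum of these values. The *excess* of a tunnel is the number of its positive attachments minus the number of negative ones. We regard a linkage as a bipartite graph on $S$ and the tunnels it uses. It is *complete* if $S=X$, the graph is connected, and every excess is zero.

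Let $\Lambda$ be a list of tunnels. A linkage on $S\neq X$ is *admissible* for $\Lambda$ if every tunnel outside $\Lambda$ has excess zero and every component contains a tunnel of $\Lambda$. On $X$ itself, admissible means complete. The *signature* of a linkage records which tunnels of $\Lambda$ are used, their excesses, and which of them lie in a common component.

*Cuts.* A *connecting line* is a line through two points of $X$. A *trapezoid* is a closed region bounded above and below by connecting lines, and on the left and right by verticals through intersection points of connecting lines. Any of the four bounds may be absent.

Choose at most $Cb$ trapezoids with disjoint interiors, and let $Z$ be their union. Choose a union $A$ of components of $\mathbb R^2\setminus Z$, and a vertical line. The corresponding *cut* separates the points which lie in $A$, or in $Z$ and to the left of the line, from all other points. There are $n^{O(1)}$ trapezoids, and $\mathbb R^2\setminus Z$ has $O(b)$ components by Euler's formula. Hence all cuts can be listed in time $n^{O(b)}$.

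**Tour Scheme**

*Step A:* If $n<\varepsilon^{-9}$, go to Step B. Otherwise do the following, and stop.

1. For each $x_i$ find the least integer $j\ge0$ with $\|x_i\|\le2^jR$, and round $x_i$ to the square grid of side $\varepsilon2^jR$. Call the resulting positions *sites*.
2. Find an integral maximum-length solution of the transportation problem in which each site supplies and demands its number of points.
3. Take an Euler circuit in each component of the solution. This covers $X$ by disjoint cycles.
4. Choose the cycle with most edges of length at most $8R$. Splice each other cycle into a different such edge.

*Step B:* Move each point by at most $\varepsilon R$, so that the points have distinct abscissae and all pairs of points have distinct slopes. Then call TABLE$(X,\emptyset)$.

The procedure TABLE$(S,\Lambda)$ generates linkages on $S$ as follows. For each signature it returns the most valuable admissible linkage generated.

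> **if** $|S|=1$ **then** generate all pairs of attachments to $\Lambda$
>
> **else for** each cut which divides $S$ into parts $S_1,S_2$ of size at most $\frac23|S|$, and each list $\Lambda'$ of at most $Cb$ new tunnels, **do**
>
> > Call TABLE$(S_1,\Lambda\cup\Lambda')$ and TABLE$(S_2,\Lambda\cup\Lambda')$.
> >
> > Generate the union of each linkage from the first call with each linkage from the second.

*Step C:* In the complete linkage returned, pair the positive and negative attachments at each tunnel arbitrarily. The pairs form cycles covering $X$. While two different cycles use the same tunnel, exchange two partners there, which merges the cycles.

In Step A we have $j\le1+\log_2n$, so there are $s=O(\varepsilon^{-2}\log n)=O(n^{2/9}\log n)$ possible sites. Finding $j$ by doubling takes $O(1+\|x_i\|/R)$ steps, which sums to $O(n)$. The transportation problem takes $O(s^4)=O(n)$ operations [16]. So Step A takes linear time.

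In Step B we have $\log n=O(\log(1/\varepsilon))$. The points can be moved one at a time in polynomial time, since each need only avoid $O(n^3)$ lines. The recursion has depth $O(\log n)$ and branches $n^{O(b)}$ ways. Hence $|\Lambda|=O(b\log n)$, and there are at most $((4n+1)(|\Lambda|+1))^{|\Lambda|}$ signatures. Steps B and C therefore take $2^{O(b\log^2(1/\varepsilon))}$ operations. This gives (1.2).

## 3. Analysis of the scheme

Since the origin is the centroid, comparison with the mean length of a random tour gives

$$nR\le\frac1n\sum_{i\ne j}\|x_i-x_j\|\le L_0.\tag{3.1}$$

In either step $x_i$ moves by $O(\varepsilon(R+\|x_i\|))$. So the length of every tour changes by $O(\varepsilon L_0)$, and we may work with the moved points.

The cycles in Step A are together at least as long as any tour. Their total length is at most $2\sum\|x_i\|\le4nR$, so at least $n/2$ of their edges have length at most $8R$. There are at most $s$ cycles, so one of them has at least $n/(2s)\ge s$ such edges. A splice replaces a short edge $pq$ and an edge $xy$ by $px$ and $qy$, and loses at most $2\|p-q\|$. The total loss is at most $16Rs=O(\varepsilon L_0)$.

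Step C ends with a single cycle, since the linkage is connected. A pair formed at tunnel $t$ has length $\|x-y\|\ge h_t\cdot(x-y)$. Thus the length of the tour is at least the value of the linkage. It remains to show that Step B finds a complete linkage of value $(1-O(\varepsilon))L_0$.

Among the maximum tours, let $T_0$ be one of greatest Euclidean length. Removing the interior of an edge from its line leaves two closed rays, the *left ray* and *right ray* of the edge. Two edges of $T_0$ *conflict* if a ray of one meets a ray of the other.

**Lemma 3.1.** *The conflict graph on the edges of $T_0$ is outerplanar.*

**Proof.** Place the edges on a circle in tour order, and draw the conflicts as chords. A chord between consecutive edges crosses nothing.

Orient $T_0$, and let $p\to p'$ and $q\to q'$ be conflicting edges with no common end. Their lines meet outside both edges, so they are opposite sides of a convex quadrilateral. Replacing them by its diagonals does not decrease the length, and strictly increases the Euclidean length. Replacing them by $pq$ and $p'q'$ gives a tour, so these are not the diagonals. Hence the diagonals are $pq'$ and $qp'$.

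Suppose that this chord crosses the chord between $r\to r'$ and $t\to t'$. We may assume that the tour reads

$$p,\ p'\dots r,\ r'\dots q,\ q'\dots t,\ t'\dots p.$$

Replacing both pairs by their diagonals gives

$$p,\ q'\dots t,\ r'\dots q,\ p'\dots r,\ t'\dots p.$$

This is again a tour (the move is the double bridge of [13]), contrary to the choice of $T_0$. ∎

An outerplanar graph is 3-colourable. If it has $k$ vertices then it has at most $2k$ edges, and at most $3k/2$ if it is bipartite. Fix a 3-colouring of the conflict graph, and give each ray the colour of its edge. Distinct rays of one colour are disjoint. Consequently,

$$\text{if two right rays of one colour meet a vertical line, the steeper meets it higher.}\tag{3.2}$$

The reverse holds for left rays.

Now fix $S\subseteq X$ with $|S|\ge2$. Let $F$ be the set of edges of $T_0$ with both ends in $S$, and let $L(F)$ be their total length. For $e\in F$, let $v_e$ be the vector from its left end to its right end. Put $u_e=v_e/\|v_e\|$ and $h_e=h(v_e)$.

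As the slope increases, $u_e$ and $h_e$ move monotonically along the unit circles of the norm and of its dual. Both curves have bounded length. We can therefore sort the edges of each colour by slope, and divide them greedily into $O(b^2)$ consecutive *groups* such that

(i) $|u_e-u_f|\le b^{-2}$ and $|h_e-h_f|\le b^{-2}$ for $e,f$ in one group, and

(ii) each group is a single edge, or has total length at most $L(F)/b^2$.

Since $h_f\cdot u_e\le1$, we have, for $e,f$ in one group,

$$1-h_e\cdot u_f\le(h_e-h_f)\cdot(u_e-u_f)\le b^{-4}.\tag{3.3}$$

In each group, *mark* the edge whose right end is furthest left, and the edge whose left end is furthest right. Both rays of a marked edge are called marked. Let $k=O(b^2)$ be the number of marked edges.

**Lemma 3.2.** *There are $O(b^2)$ pairs $(\rho,G)$ such that $\rho$ is a marked ray and some ray of the group $G$ meets $\rho$.*

**Proof.** The rays of marked edges give $O(k)$ pairs, by Lemma 3.1. Suppose that $l$ unmarked edges each conflict with two or more marked edges, making $a$ such conflicts in all. Then $2l\le a\le\frac32(k+l)$. So $l\le3k$ and $a\le6k$, and these edges also give $O(k)$ pairs.

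Each remaining edge which contributes a pair has just one ray meeting a marked ray, and this ray meets just one. Fix the colour and the side (left or right) of this ray, and the colour of the marked ray. There are 18 choices. List the rays concerned in order of slope, and write down the marked ray which each meets.

The resulting sequence has no subsequence $\rho,\rho',\rho,\rho'$ with $\rho\ne\rho'$. For suppose that it came from rays $r_1,r_2,r_3,r_4$. Then $r_1\cup\rho\cup r_3$ contains a simple curve, unbounded in both directions, which separates the far parts of $r_2$ and $r_4$. But $r_2\cup\rho'\cup r_4$ is connected and disjoint from this curve.

A sequence on $2k$ symbols with no such alternation has at most $4k$ maximal constant runs [7]. Each group occupies an interval of the list, so the list gives $4k+O(b^2)$ distinct pairs at most. ∎

For each pair $(\rho,G)$, divide the rays of $G$ which meet $\rho$, other than $\rho$ itself, into four kinds: left or right, and of greater or smaller slope than $\rho$. Choose one meeting point for each kind which occurs. These points, the origins of the marked rays, and the intersections of marked rays are the *nodes*. By Lemmas 3.1 and 3.2 there are $O(b^2)$ nodes.

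From each node draw a vertical wall upwards and another downwards, each stopping at the next marked ray if there is one. The walls and marked rays divide the plane into $O(b^2)$ closed *cells*. Each is a trapezoid in the sense of Section 2.

**Lemma 3.3.** *Each cell is met by the rays of only $O(1)$ groups.*

**Proof.** By symmetry it suffices to consider the right rays of one colour. A single point lies on at most one of them.

A vertical interval which meets no marked ray is met by at most two groups. For suppose that three groups meet it. The middle one has a marked right ray which starts at least as far left as any of its right rays. By (3.2) this ray passes between those of the other two groups, and so meets the interval.

An interval of a marked ray $\rho$ which contains no node is met by at most five groups. Indeed, by (3.2), the rays of greater slope than $\rho$ which meet $\rho$ do so in monotone order of slope. If three groups of them met the interval, it would contain every meeting point of the middle group, and hence a node. The same applies to rays of smaller slope, and $\rho$ itself accounts for one more group.

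Apart from their ends, the top and bottom of a cell contain no node. Apart from its ends, a vertical side can meet a marked ray only at the origin of that ray, and it contains at most one point of $X$. So the boundary of a cell consists of $O(1)$ points and intervals of the above types. Finally, the right rays which lie wholly in the interior of the cell all meet one open vertical cross-section of it, far to the right. ∎

**Lemma 3.4.** *Some cut divides $S$ into parts of size at most $\frac23|S|$ so that the edges of $F$ between the parts belong to at most $Cb$ groups.*

**Proof.** If $F$ is empty, take $Z=\mathbb R^2$ and a suitable vertical line. Otherwise form the planar graph in which two cells are adjacent if they share a boundary segment.

Far to the right, the marked right rays separate cells $\Delta_0^+,\dots,\Delta_k^+$, indexed in order of slope. Far to the left, the marked left rays similarly separate cells $\Delta_0^-,\dots,\Delta_k^-$. If an edge has greater slope than exactly $i$ marked edges, then its right ray eventually lies in $\Delta_i^+$ and its left ray in $\Delta_i^-$.

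Join $\Delta_i^+$ to $\Delta_i^-$ for every $i$. These cells occur round a large circle in the order $\Delta_0^+,\dots,\Delta_k^+,\Delta_0^-,\dots,\Delta_k^-$. So the enlarged graph embeds in the projective plane, and has no $K_7$ minor.

We use the separator theorem of [2]. In a $K_7$-minor-free graph with $N$ vertices and nonnegative vertex weights, one can delete $O(\sqrt N)$ vertices so that the rest fall into two classes, with no edge between them, each having at most two-thirds of the total weight. Assign each point of $S$ to one cell containing it, and weight each cell by its number of points. The theorem deletes $O(b)$ cells. Let $Z$ be their union, and let $A$ and $B$ be the parts of $\mathbb R^2\setminus Z$ covered by the two classes.

The cells containing any one point form a connected subgraph, so $A$ and $B$ are disjoint. Both are relatively closed in $\mathbb R^2\setminus Z$, so each is a union of its components. Each contains at most $\frac23|S|$ points of $S$. Add the points of $S\cap Z$ to $S\cap A$, from left to right, until there are at least $\frac13|S|$ points. This gives a cut with parts of the required sizes.

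Suppose that neither ray of an edge of $F$ meets $Z$. Then each ray lies wholly in $A$ or wholly in $B$. The two rays reach adjacent cells $\Delta_i^+$ and $\Delta_i^-$, neither of which was deleted, so they lie in the same set. Thus every edge between the parts has a ray meeting $Z$, and Lemma 3.3 completes the proof. ∎

Give each group $G$ in Lemma 3.4 a new tunnel with vector $h_e$, for some $e\in G$. For each $f\in G$ which runs between the parts, attach its right end positively and its left end negatively to this tunnel. These attachments have total value $h_e\cdot v_f$. A group consisting of one edge loses nothing. Hence, by (ii) and (3.3), the value falls short of the length of the edges between the parts by at most

$$Cb\cdot\frac{L(F)}{b^2}\cdot b^{-4}=Cb^{-5}L(F).\tag{3.4}$$

Apply this construction to $X$, and then recursively to the parts. Every edge of $T_0$ is divided exactly once, so we obtain a complete linkage. The sets $F$ at any one depth are disjoint, so its value is at least

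$$(1-O(b^{-5}\log n))L_0=(1-O(\varepsilon))L_0.\tag{3.5}$$

Let $S$ be a set in this recursion, and let $\Lambda$ consist of the tunnels created at its proper ancestors. The restriction of our linkage to $S$ is admissible for $\Lambda$. The admissibility and signature of a union in TABLE depend only on the signatures of its two parts. So, by induction on $|S|$, TABLE$(S,\Lambda)$ returns a linkage with the same signature as the restriction and at least the same value. Taking $S=X$, and dividing $\varepsilon$ by a constant, we have

**Theorem 3.5.** *For any fixed norm on the plane and any $0<\varepsilon\le\frac12$, an $\varepsilon$-optimal tour of $n$ points can be found deterministically in $O(n)+2^{O(\varepsilon^{-1/5}\log^3(1/\varepsilon))}$ operations of the kinds specified in Section 2.*

## 4. The lower bound

In this section the norm is Euclidean. We first represent a subdivision of an arbitrary planar graph by points and potentials, with every non-edge incurring a penalty of nearly inverse-square size.

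A partition of $\{1,\dots,W\}$, $W\ge2$, is *noncrossing* if there are no $p<q<r<t$ with $p,r$ in one block and $q,t$ in another.

**Lemma 4.1.** *For any noncrossing partition there are quadratics $q_B$, one for each block $B$, such that*

$$q_{B'}(p)\ge q_B(p)+1\qquad(p\in B,\ B'\ne B),\tag{4.1}$$

*and the coefficients of $q_B(Wt)$, as a polynomial in $t$, are $O(W^2\log W)$.*

**Proof.** The *span* of a block $B$ is $[a,a']=[\min B,\max B]$. Two spans are disjoint or nested, and if they are nested then the inner span contains no element of the outer block. Put

$$f_B(p)=\frac{4(p-a+\frac12)(p-a'-\frac12)}{a'-a+1}.$$

At integers, $f_B\le-1$ inside the span and $f_B\ge1$ outside it. Let $q_B$ be the sum of $f_D$ over the blocks $D$ whose span contains that of $B$, including $B$ itself.

If $p\in B$, these are exactly the blocks with $f_D(p)<0$. The sum for $B'\ne B$ therefore omits a negative term or includes a positive one, and (4.1) follows. The denominators in any one sum are distinct integers at most $W$, so their reciprocals total $O(\log W)$. ∎

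**Lemma 4.2.** *Let $H$ be a connected loopless plane multigraph with $W/2$ edges. Let $\Gamma$ be obtained by replacing each edge by a path of six edges. In polynomial time we can find rational points $y_v\in\mathbb R^2$ and numbers $u_v\in[\frac12,5]$, for the vertices $v$ of $\Gamma$, such that the slack*

$$u_v+u_w-|y_v-y_w|$$

*is zero if $vw$ is an edge of $\Gamma$, and is at least $\gamma=\Omega(1/(W^2\log W))$ for all other pairs, including $v=w$.*

**Proof.** Draw a new edge alongside each edge of a spanning tree of $H$. Walk closely round the tree formed by the new edges. This walk is a simple closed curve which crosses each half-edge of $H$ once, with the vertices inside and the middles of the edges outside. Number the half-edges $1,\dots,W$ in the order crossed.

The partition of the half-edges by vertices and their partition by edges are then both noncrossing. Give the first partition the sign $\sigma=1$ and the second the sign $\sigma=-1$, and apply Lemma 4.1 to each. The vertices of $\Gamma$ may be identified with the blocks of the two partitions, together with the pairs $(p,\sigma)$. Here $(p,\sigma)$ is adjacent to $(p,-\sigma)$ and to the block of sign $\sigma$ containing $p$.

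Let $\eta$ be a small positive rational constant, and put

$$t_p=\frac{\eta p}{W},\qquad\theta_p=\frac{(2t_p,\ 1-t_p^2)}{1+t_p^2},\qquad\beta=\frac{\eta^3}{W^2\lceil\log_2W\rceil}.$$

The $\theta_p$ are unit vectors. Each of $1/(1+t_p^2)$, $t_p/(1+t_p^2)$ and $t_p^2/(1+t_p^2)$ is an affine function of $\theta_p$. So for each block $B$ of sign $\sigma$ there is an affine function $\ell_B(z)=a_B+V_B\cdot z$ such that, for all $p$,

$$\ell_B(\sigma\theta_p)=2+(2,-\sigma)\cdot\sigma\theta_p+\frac{\beta q_B(p)}{1+t_p^2}.\tag{4.2}$$

By the coefficient bound in Lemma 4.1, $a_B=2+O(\eta)$ and $V_B=(2,-\sigma)+O(\eta)$. Hence $D_B=|V_B|^2-a_B^2=1+O(\eta)$. Define

$$y_B=\frac{2V_B}{D_B},\qquad u_B=\frac{2a_B}{D_B},$$

and, for $p\in B$,

$$u_{(p,\sigma)}=\frac1{\ell_B(\sigma\theta_p)},\qquad y_{(p,\sigma)}=u_{(p,\sigma)}\,\sigma\theta_p.$$

Up to errors $O(\eta)$, a block lies at $(4,-2\sigma)$ with potential 4, and $(p,\sigma)$ lies at $(0,\sigma)$ with potential 1. All distances are bounded and all potentials lie in $[\frac12,5]$. So the slack has the same sign and order of magnitude as $(u_v+u_w)^2-|y_v-y_w|^2$. There are three cases.

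First, for any unit vector $z$ and any block $B'$, expansion gives

$$(u_{B'}+r)^2-|y_{B'}-rz|^2=\frac4{D_{B'}}\,(r\ell_{B'}(z)-1).\tag{4.3}$$

Let $B'$ have sign $\sigma$, and take $z=\sigma\theta_p$ and $r=u_{(p,\sigma)}$. If $p\in B'$, then (4.3) is zero. Otherwise it is $\Omega(\beta)$, by (4.1) and (4.2).

Second, for $(p,1)$ and $(p',-1)$, with potentials $r$ and $r'$, we have

$$(r+r')^2-|r\theta_p+r'\theta_{p'}|^2=rr'|\theta_p-\theta_{p'}|^2.$$

This is zero if $p=p'$, and $\Omega(W^{-2})$ otherwise.

Third, every remaining pair has slack within $O(\eta)$ of one of $2$, $4$, $8$ and $5-\sqrt{17}$, all of which are positive. ∎

We now encode satisfiability. By a *formula* we mean a conjunction of clauses, each having at most three literals on distinct variables, in which each variable occurs at least once and at most a fixed number of times. Let $\nu(\phi)$ be the least number of clauses of $\phi$ left unsatisfied by an assignment.

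**Lemma 4.3.** *Let $\phi$ be a formula with $M\ge2$ clauses whose variable–clause incidence graph is connected and planar. In polynomial time we can find $\Theta(M)$ rational points in the plane, with repetitions, and a number $U=\Theta(M)$, such that $L_0=U$ if $\phi$ is satisfiable, and in all cases*

$$L_0\le U-\Omega\!\left(\frac{\nu(\phi)}{M^2\log M}\right).$$

**Proof.** Form a plane multigraph $H$ from the incidence graph as follows.

Replace each variable having $r$ occurrences by a *ring* of $2r$ vertices, alternately *gates* and *corners*. The gates correspond to the occurrences in their cyclic order, and each is positive or negative according to its literal. Put a *hub* inside the ring. Join it to each corner by one edge if the gates on the two sides of the corner have opposite signs, and by two edges otherwise.

Join each clause vertex to each of its gates by two edges. For each angle at a clause between two different gates, join the two corners facing that angle by two edges, drawn alongside the path through the clause.

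Let $\Gamma$ be the subdivision in Lemma 4.2. We call the paths replacing ring edges *arms*, so that each gate has two arms. All other paths are *rigid*. Since the incidence graph is connected, the rigid paths connect all the hubs and corners.

Number the edges of each subdivided ring consecutively. Given an integer $z$ for this ring, give its edge $f$ the multiplicity $c_f+z$ if its number is even, and $c_f-z$ if it is odd. The constants are as follows.

- On an arm of a positive gate, $c_f=2$, except that one even edge has $c_f=0$.
- On an arm of a negative gate, $c_f=3$, except that one odd edge has $c_f=1$.

Call the exceptional edges *switches*. Edges of rigid paths have multiplicity 1.

The sum of the multiplicities at a vertex $v$ is positive, bounded and independent of the integers $z$. It is also even. At a corner this follows from the choice of one or two edges to the hub. At a hub it holds because the sign changes an even number of times round the ring. At other vertices it is immediate. Write this sum as $2k_v$, and take $k_v$ copies of the point $y_v$ from Lemma 4.2. Put $U=2\sum k_vu_v$.

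Call a step of a tour *bad* if it does not follow an edge of $\Gamma$. A tour with no bad step has length $U$. A tour with $t$ bad steps has length at most $U-t\gamma$.

Suppose that $\phi$ has a satisfying assignment. Take $z=1$ for true variables and $z=0$ for false ones. A switch has multiplicity 1 if its literal is true and 0 otherwise, and every other edge has positive multiplicity. Each clause, with its gates, is therefore joined to a corner through a true literal. An arm lacks at most one edge, so each of its vertices is joined to one of its ends. Thus the multigraph is connected. An Euler circuit visits each $v$ exactly $k_v$ times, and gives a tour of length $U$.

Conversely, take any tour, with $t$ bad steps. Call $v$ *spoilt* if a copy of it is an end of a bad step. The *domain* of a variable consists of its subdivided ring and all rigid paths which touch the ring, including their ends. The variable is *clean* if its domain has no spoilt vertex. Each vertex is in at most three domains, so all but at most $6t$ variables are clean.

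Consider the domain of a clean variable. The tour uses the edges of $\Gamma$ at each of its vertices $v$ a total of $2k_v$ times. The interior vertices of a rigid path have one copy each, so an edge between two of them is used at most once. It follows that every edge of the path is used exactly once. Subtracting $c_f$ from the number of uses of each ring edge $f$ now leaves numbers which sum to zero at every ring vertex. Hence the numbers of uses are the multiplicities above, for some integer $z$. Set the variable true if $z\ge1$, and false otherwise. Set variables which are not clean arbitrarily.

A switch in a clean ring is used $z$ times at a positive gate and $1-z$ times at a negative gate. These numbers are nonnegative, so the switch is unused if its literal is false.

Suppose that an unsatisfied clause has only clean variables. Consider the clause vertex, its rigid paths, and the arms of its gates as far as the switches. This set contains no spoilt vertex and no corner, and no used edge leaves it. This is impossible for a tour. So every unsatisfied clause has a variable which is not clean, and $\nu(\phi)=O(t)$. Since $W=O(M)$, the lemma follows. ∎

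We use the following consequence of Dinur's short probabilistically checkable proofs [8] and the bounded-occurrence reduction of [17]. A 3-SAT instance $\psi$ with $m$ clauses can be transformed in polynomial time into a formula $\phi$ with $N\le m(\log m)^{O(1)}$ clauses, such that $\nu(\phi)=0$ if $\psi$ is satisfiable and $\nu(\phi)=\Omega(N)$ otherwise.

We may assume that the incidence graph of $\phi$ is connected. For if its variables are $z_1,z_2,\dots$, we can add the clauses $z_i\vee w_i$ and $z_{i+1}\vee w_i$ with new variables $w_i$, without changing $\nu$.

Draw this graph with $O(N^2)$ crossings, each involving two edges. Lichtenstein [12] gives a fixed formula, with a connected planar incidence graph, which has four variables $z,w,z',w'$ in this order on its outer face. An assignment to these four extends to a satisfying assignment precisely when $z=z'$ and $w=w'$.

Replace each crossing by a copy of this formula. Along each original edge, equate the successive copies of its variable between crossings by pairs of two-literal clauses, and use the last copy in the original clause. We obtain a formula $\phi'$ with $M=O(N^2)$ clauses and a connected planar incidence graph. It is satisfiable if $\phi$ is. Each violated clause of $\phi'$ is an original clause or affects at most two original edges, so $\nu(\phi)\le2\nu(\phi')$.

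Apply Lemma 4.3 to $\phi'$. If $\psi$ is satisfiable then $L_0=U$. Otherwise

$$\frac{U-L_0}{U}=\Omega\!\left(\frac{N}{M^3\log M}\right)=\Omega\!\left(\frac1{N^5\log N}\right).\tag{4.4}$$

Move the points to distinct nearby vertices of a grid of side $N^{-c}$, for a large constant $c$, and rescale to integers. This changes every tour by a negligible fraction of the gap, and lengths can be evaluated to the same accuracy in polynomial time. So, for a suitable $\varepsilon=\Theta(1/(N^5\log N))$, any $\varepsilon$-optimal tour reveals whether $\psi$ is satisfiable. Thus we have

**Theorem 4.4.** *Let $\alpha>0$. Suppose that an $\varepsilon$-optimal tour of $n$ points in the Euclidean plane, with integer coordinates of $O(\log n)$ bits, can be found in time $n^{O(\varepsilon^{-\alpha})}$, where $\varepsilon$ is part of the input. Then 3-SAT with $m$ clauses can be decided in time $2^{m^{5\alpha}(\log m)^{O(1)}}$. In particular, if $\alpha<1/5$, it can be decided in time $2^{O(m^{1-\delta})}$ for some $\delta>0$.*

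## 5. Conclusions and comments

Subject to the stated hypothesis on 3-SAT, the exponent of $1/\varepsilon$ for the maximum tour in the Euclidean plane is $1/5$. The corresponding exponent for the minimum tour is 1. This puts the comparison made in [9] in a quantitative, worst-case form, and (3.4) shows where the difference comes from. A cut with $O(b)$ tunnels rounds the directions of edges carrying a fraction $O(1/b)$ of the length. Each direction changes by only $O(b^{-2})$, and the relative loss is the square of this.

The unit-cost model is not needed for the comparison of our two theorems. For Euclidean integer data, we may replace each $h(v)$ by a rational vector of length at most 1 within distance $\varepsilon$ of it, and evaluate distances to relative error $\varepsilon$. This loses $O(\varepsilon L_0)$, and the scheme then runs on an ordinary machine with polynomial overhead.

Since the reduction in Section 4 is polynomial, it also excludes a fully polynomial scheme for the Euclidean plane unless P = NP. It cannot be expected to extend to every norm, as polygonal norms admit exact polynomial algorithms [6].

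We have not determined the logarithmic factors in (1.2). Nor is Step B a practical method, since it enumerates all cuts. It would be interesting to know whether suitable cuts can be computed directly from the points.
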